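# Generic Controllability of Switched Linear Continuum Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when uniform controllability is a generic property of an infinite ensemble of switched linear systems. The individual systems have $n$ states and $k$ subsystems, obey one sparsity pattern, and depend continuously on a parameter in an infinite compact metric space of covering dimension $d$.

For $k>d$, we prove that the uniformly controllable ensembles are dense if and only if the pattern is accessible and $k|N^\alpha_{\rm in}(V')|\ge |V'|+d$ for every nonempty set $V'$ of state nodes. Here $N^\alpha_{\rm in}(V')$ is the set of state in-neighbors of $V'$. For $d=1$, this characterization holds for every $k$. Without sparsity constraints, density holds if and only if $d\le(k-1)n$.

For general patterns, we replace accessibility by a codimension bound for a single system. The resulting condition is always necessary, and it is sufficient for all $(k,d)$ outside the range $k\le d<4n$. The main tool is an approximation theorem that reduces uniform controllability to finite subensembles, under a nondegeneracy assumption on simple quotients.

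## 1 Introduction

In ensemble control, one input must steer a whole family of uncoupled systems. When the family is indexed by a continuum, the usual goal is *uniform controllability*: every continuous target should be reachable up to an arbitrarily small error, uniformly in the parameter.

Structural system theory is useful because controllability of a finite-dimensional system is generic. If one system with a given sparsity pattern is controllable, then almost all are [2], so the coefficients need not be known. This principle fails for continuum ensembles of linear time-invariant (LTI) systems. Chen [3] characterized the patterns that admit *some* uniformly controllable LTI ensemble over an interval, and pointed out that such ensembles cannot be expected to be dense. Over parameter domains of dimension two or more, no real-analytic LTI ensemble is uniformly controllable [4]; see also [5].

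Yin, Li, Du, Sinopoli, and Chen [1] recently brought switching into this subject. They showed that $k$ subsystems sustain controllable ensembles of every *finite* size exactly when the pattern is accessible and
$$k|N^\alpha_{\rm in}(V')|\ge|V'|$$
for all sets $V'$ of state nodes. We show that the slack in their inequality governs the number of continuous parameters that a *generic* ensemble can have. Switching thereby restores the genericity principle for continuum ensembles. Our contributions are as follows.

1. For $k>d$, uniform controllability over a $d$-dimensional parameter space is generic if and only if the pattern is accessible and the slack is at least $d$ (Theorem 1). This condition can be checked by maximum flow. For $d=1$ the characterization holds for all $k$ (Corollary 2).
2. We give a condition that is necessary for all $(k,d)$ and sufficient outside the range $k\le d<4n$ (Theorem 3). For unconstrained matrices no range is excluded, and the threshold is exactly $d=(k-1)n$ (Corollary 4).
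3. Under our sufficient conditions, almost every polynomial ensemble with a given degree bound $r\ge d+1$ is uniformly controllable over all compact subsets of $\mathbb R^d$ (Theorem 5).
4. If only finitely many simple quotients of the individual systems are exceptional (Definition 1), then uniform controllability is equivalent to controllability of all finite subensembles (Theorem 6).

We know of no earlier genericity theorem for switched continuum ensembles, and mention the closest work. Structural controllability of a single switched system is treated in [10]. Agrachev, Baryshnikov, and Sarychev [8] proved genericity for finite ensembles of nonlinear systems. Stone–Weierstrass tests for LTI ensembles appear in [6, 7], and Theorem 6 is a noncommutative counterpart of these tests.

Our overall strategy, a separation theorem followed by general position, resembles the one Thiel [9] used for generic generators of C\*-algebras. That argument relies on adjoints, which are unavailable here. We use annihilating measures, in the spirit of de Branges [12], together with the classical separation of simple modules by central polynomials [13, 14].

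Section 2 fixes terminology and Section 3 states the results. Section 4 proves Theorem 6, and Section 5 proves the genericity theorems. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Sparsity pattern and graph representation

We follow the notation of [1]. A *sparsity pattern* $\mathbb S=\mathbb S_A\times\mathbb S_B$ is a coordinate subspace of $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, where $n,m\ge1$. Its free entries are called $\star$-entries.

Its digraph has state nodes $V^\alpha=\{1,\dots,n\}$ and $m$ control nodes. Each $\star$-entry gives an edge from the node of its column to the node of its row. For $V'\subseteq V^\alpha$, let $N_{\rm in}(V')$ be the set of in-neighbors of $V'$, and put $N^\alpha_{\rm in}(V')=N_{\rm in}(V')\cap V^\alpha$. The pattern is *accessible* if every state node is reachable from a control node. Define
$$h:=\min_{\varnothing\ne V'\subseteq V^\alpha}\big(k|N^\alpha_{\rm in}(V')|-|V'|\big),\qquad \delta:=\min_{i\in V^\alpha}|N^\alpha_{\rm in}(\{i\})|.$$

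### 2.2 Switched linear ensemble systems

A *system* is a point $(A,B)=(A_\ell,B_\ell)_{\ell=1}^k$ of $\mathbb S^k$. An *ensemble* over a compact metric space $\Theta$ is an element of the Banach space $C(\Theta,\mathbb S^k)$. Its dynamics are
$$\dot x(t,\theta)=A_{\sigma(t)}(\theta)\,x(t,\theta)+B_{\sigma(t)}(\theta)\,u(t),\qquad\theta\in\Theta.$$
The switching signal $\sigma$ takes values in $\{1,\dots,k\}$ and has finitely many switches. The input $u$ is integrable. Neither depends on $\theta$.

Fix $T>0$. The ensemble is *uniformly controllable* if, for all $x(0),x^*\in C(\Theta,\mathbb R^n)$ and $\epsilon>0$, some pair $(\sigma,u)$ gives $\|x(T)-x^*\|_\infty<\epsilon$.

Let $\mathcal R=\mathbb R\langle X_1,\dots,X_k\rangle$ be the algebra of noncommutative polynomials. Let $W\subseteq C(\Theta,\mathbb R^n)$ be spanned by the columns of the functions $f(A)B_\ell$, for $f\in\mathcal R$ and $1\le\ell\le k$.

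**Lemma 1.** *An ensemble is uniformly controllable if and only if $W$ is dense.*

*Proof.* Trajectories starting at $0$ remain in $\overline W$, which gives necessity.

For the converse, let $Y$ be the set of functions that can be approached from $0$ arbitrarily closely in arbitrarily short time. It is closed and invariant under scalar multiplication. It is closed under addition, because controls can be concatenated and transition operators over short intervals tend to the identity. Applying the input $v/t$ in subsystem $\ell$ for time $t\to0$ shows that $B_\ell v\in Y$.

Let $y\in Y$. Steer to within $t$ of $y/t$ in time at most $t$, and then run subsystem $\ell$ without input for time $t$. Finally, apply a control of duration at most $t^2$ that would steer $0$ to within $t$ of $-y/t$. The final state is $(e^{tA_\ell}y-y)/t+O(t)$. Hence $A_\ell y\in Y$, and $Y\supseteq\overline W$.

If $W$ is dense, run subsystem 1 without input until shortly before $T$, and then add an approximation of $x^*-e^{TA_1}x(0)$. ∎

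For finite $\Theta$, this is the usual criterion for exact controllability [11]. Let $\mathcal U\subseteq\mathbb S^k$ be the real algebraic set of uncontrollable individual systems, and put
$$c:=\operatorname{codim}\mathcal U.$$
If the pattern is not accessible, then $c=0$.

All sets of matrices whose dimension we estimate are semialgebraic, by the Tarski–Seidenberg theorem. We freely use the fiber dimension formula for such sets [15]. The empty set has infinite codimension. A condition on $A$ alone has the same codimension in $\mathbb S_A^k$ and in $\mathbb S^k$.

### 2.3 Simple quotients

A *module* is a finite-dimensional vector space with $k$ linear operators, that is, with an action of $\mathcal R$. Modules are real unless stated otherwise. We write $M_A$ for $\mathbb R^n$ with the operators $A_1,\dots,A_k$, and $M_\theta$ for $M_{A(\theta)}$.

A nonzero module is *simple* if it has no proper nonzero submodule. A simple module $S$ is *split* if $\mathcal R$ induces every linear operator on $S$. Otherwise its endomorphism ring is $\mathbb C$ or the quaternions, so it has an endomorphism $J$ with $J^2=-I$. The *null module* $\mathbf 0$ is $\mathbb R$ with zero operators.

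**Definition 1.** A simple quotient $S$ of $M_A$ is *exceptional* if it is not split, or if $M_A$ has a quotient with exactly two composition factors, both isomorphic to $S$. A system with an exceptional quotient is *degenerate*. The set of degenerate systems is $\mathcal D$.

For $k=1$, exceptional quotients correspond to nonreal or repeated eigenvalues. If a simple quotient $S$ is not exceptional, then $\operatorname{Hom}(M_A,S)$ is one-dimensional, since two independent homomorphisms would map $M_A$ onto $S\oplus S$.

**Lemma 2.** *A finite ensemble $(A^p,B^p)_{p=1}^q$ is uncontrollable if and only if there are a simple module $S$ and homomorphisms $\pi_p:M_{A^p}\to S$, not all zero, such that*
$$\sum_{p=1}^q\pi_pB^p_\ell=0\qquad(1\le\ell\le k).\tag{1}$$
*In particular, in a controllable finite ensemble, $S$ is a quotient of at most $km\dim S$ members.*

*Proof.* The submodule $W\subseteq\bigoplus_pM_{A^p}$ is proper exactly when it lies in a maximal submodule. For the last claim, more than $km\dim S$ tuples $(\pi_pB^p_\ell)_\ell$ are linearly dependent. ∎

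## 3 Main Results

In Theorems 1 and 3 and their corollaries, $\Theta$ is an infinite compact metric space of finite covering dimension $d$. Examples are cubes and compact manifolds of dimension $d\ge1$.

### 3.1 Necessary and sufficient condition

**Definition 2.** A pattern $\mathbb S$ is *generically controllable for $(k,\Theta)$* if the uniformly controllable ensembles are dense in $C(\Theta,\mathbb S^k)$.

These ensembles always form a $G_\delta$ set (Subsection 5.4), so they are residual whenever they are dense.

**Theorem 1.** *Let $k>d$. Then $\mathbb S$ is generically controllable for $(k,\Theta)$ if and only if it is accessible and*
$$k|N^\alpha_{\rm in}(V')|\ge|V'|+d\qquad\text{for all nonempty }V'\subseteq V^\alpha.\tag{2}$$

Condition (2) says that $h\ge d$. Equivalently, $k$ is at least
$$k_d^*:=\max_{\varnothing\ne V'\subseteq V^\alpha}\left\lceil\frac{|V'|+d}{|N^\alpha_{\rm in}(V')|}\right\rceil.$$
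The number $k_0^*$ is the threshold found in [1] for finite ensembles.

**Corollary 2.** *Let $\mathbb S$ be accessible. For every $d$, it is generically controllable for $(k,\Theta)$ whenever $k\ge k_0^*+d$. For $d=1$, it is generically controllable if and only if $k\ge k_1^*$.*

*Proof.* The inequality $k\ge k_0^*+d$ implies both $k>d$ and (2). For $d=1$, taking $V'=V^\alpha$ gives $k_1^*\ge2$, so Theorem 1 gives sufficiency. Necessity follows from Theorem 3 below. ∎

### 3.2 Toward many parameters with few subsystems

**Theorem 3.** *Consider the conditions*
$$c>d\qquad\text{and}\qquad h\ge d.\tag{3}$$

1. *For all $k$ and $d$, if (3) fails, then there is a nonempty open set of ensembles, each of which has an uncontrollable finite subensemble.*
2. *Suppose that (3) holds, together with at least one of the following:*
$$\text{(a) }k>d,\qquad\text{(b) }k\delta\ge4n,\qquad\text{(c) }\mathbb S_A=\mathbb R^{n\times n}.$$
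*Then $\mathbb S$ is generically controllable for $(k,\Theta)$.*

Since $h\le k\delta-1$, condition (3) implies (b) when $d\ge4n$. Thus (3) characterizes generic controllability for every pattern and every $(k,d)$ outside the range $k\le d<4n$.

**Corollary 4.** *The pattern with no zero entries is generically controllable for $(k,\Theta)$ if and only if $d\le(k-1)n$.*

*Proof.* Here $h=(k-1)n$. An uncontrollable system has an invariant subspace, of some codimension $1\le s\le n$, that contains the columns of every $B_\ell$. A fixed subspace imposes $ks(n-s+m)$ linear conditions, and the subspaces form a manifold of dimension $s(n-s)$. Hence
$$c\ge\min_{1\le s\le n}\big((k-1)s(n-s+1)+s\big)>(k-1)n.$$
Apply Theorem 3. ∎

In particular, two subsystems and a single input generically suffice for $n$ continuous parameters.

**Remark 1.** The hypothesis $k>d$ cannot be dropped from Theorem 1. If $\mathbb S_A$ is full and $\mathbb S_B$ has one $\star$-entry, then the pattern is accessible and $h=(k-1)n$, but $c\le k$.

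Genericity also holds in the algebraic sense of finite-dimensional structural theory.

**Theorem 5.** *Assume (3) and one of (a)–(c). In case (a), accessibility may replace $c>d$. Fix $r\ge d+1$. Outside a proper algebraic subset of the space of coefficients, every polynomial map $\mathbb R^d\to\mathbb S^k$ of degree at most $r$ is a uniformly controllable ensemble over every compact subset of $\mathbb R^d$.*

### 3.3 Reduction to finite subensembles

The next theorem needs no assumption on the pattern or on the dimension of $\Theta$.

**Theorem 6.** *Consider an ensemble over a compact metric space $\Theta$. Suppose that, up to isomorphism, only finitely many simple modules occur as exceptional quotients of the modules $M_\theta$. Then the ensemble is uniformly controllable if and only if all its finite subensembles are controllable.*

**Remark 2.** Both kinds of exception matter, already for $k=1$. The Jordan block $A(\theta)=\left[\begin{smallmatrix}\theta&1\\0&\theta\end{smallmatrix}\right]$ over an interval, with $B=e_2$, has $W=\{(p',p):p\text{ a polynomial}\}$. The real form of $\dot z=\theta z+u$, over a closed disk in the open upper half-plane, generates only holomorphic functions. In both examples every finite subensemble is controllable, but $W$ is not dense.

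### 3.4 Polynomial algorithm for Theorem 1

We adapt the flow network of [1]. Take a left and a right copy of $V^\alpha$. Join a source to every left node with capacity $k$. For each edge $j\to i$ between state nodes, join left node $j$ to right node $i$ with infinite capacity. Given $i_0\in V^\alpha$, join right node $i_0$ to a sink with capacity $d+1$, and every other right node with capacity $1$.

**Proposition 7.** *Condition (2) holds if and only if the maximum flow equals $n+d$ for every $i_0$. It can therefore be checked in $O(n^4)$ arithmetic operations.*

*Proof.* By the max-flow min-cut theorem, the value is $n+d$ exactly when $k|N^\alpha_{\rm in}(V')|\ge|V'|+d\,\mathbf 1_{i_0\in V'}$ for all $V'$. Each of the $n$ flow problems takes $O(n^3)$ operations. ∎

## 4 Proof of Theorem 6

Necessity follows by restricting functions to finite sets. For sufficiency, we start from a measure that annihilates $W$ and reduce it to one with finite support. Let $\mathcal E$ be the finite list of modules that occur as exceptional quotients.

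### 4.1 Central polynomials

We use Formanek's theorem [13]: *for each $s\ge1$, there is a noncommutative polynomial $F$, with integer coefficients and no constant term, whose values on complex $s\times s$ matrices are scalar matrices and are not all zero.* Since real matrices are Zariski dense, $F$ also takes a nonzero value on real matrices. Padding with zero blocks shows that $F$ vanishes on matrices of smaller size.

Let $\mathcal Z_s\subseteq\mathcal R$ be the algebra of polynomials that act as a scalar on every complex module of dimension $s$, and as zero on every complex module of smaller dimension. On a complex module $L$ of dimension $s$, these scalars define a *character* $\chi_L:\mathcal Z_s\to\mathbb C$. The character of a real module is that of its complexification, and it is real-valued.

**Lemma 3.**

1. *We have $\chi_L\ne0$ if and only if $L$ is simple. Simple complex modules of dimension $s$ with equal characters are isomorphic.*
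2. *If $S\notin\mathcal E$ is split simple of dimension $s$, then some $f\in\mathcal Z_s$ satisfies $\chi_S(f)\ne0$ and acts as zero on every member of $\mathcal E$.*

*Proof.* If $L$ is not simple, then $\mathcal Z_s$ kills a nonzero submodule, so $\chi_L=0$.

Substituting elements of $\mathcal R$ into $F$ gives an element of $\mathcal Z_s$. If we substitute elements of $\mathcal R\otimes\mathbb C$, then the real and imaginary parts of the result lie in $\mathcal Z_s$. By the density theorem, the substituted elements can be prescribed arbitrarily on one simple complex module, or on one split simple real module, while vanishing on finitely many other simple modules. Choosing values at which $F\ne0$ proves the remaining claims. ∎

Real modules with isomorphic complexifications are isomorphic. Hence a split simple module is determined by its character among all real modules of dimension $s$.

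### 4.2 Reduction of an annihilating measure

Suppose that all finite subensembles are controllable but $W$ is not dense. By Lemma 2,
$$\text{each simple module is a quotient of }M_\theta\text{ for only finitely many }\theta.\tag{4}$$
By the Hahn–Banach and Riesz theorems, there is a finite positive Borel measure $\mu$ on $\Theta$ for which
$$\mathcal N:=\Big\{\xi\in L^\infty(\mu;\mathbb R^{1\times n}):\int\xi y\,d\mu=0\text{ for all }y\in W\Big\}$$
is nonzero. This space is norm closed and invariant under $\xi\mapsto\xi f:=\xi f(A)$ for $f\in\mathcal R$.

For $\xi\in\mathcal N$, define the *observable quotient*
$$Q_\theta:=M_\theta\big/\{x:\xi(\theta)f(A(\theta))x=0\text{ for all }f\in\mathcal R\}.$$
The functional $\xi(\theta)$ descends to $Q_\theta$ and vanishes on no nonzero submodule of it. If $f$ acts on $Q_\theta$ as a module endomorphism, then replacing $\xi$ by $\xi f$ replaces $Q_\theta$ by $Q_\theta/\ker f$.

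We use Borel representatives throughout. The sets of parameters below are Borel, being defined by semialgebraic conditions on $(A(\theta),\xi(\theta))$. Since $\mathcal R$ has countable dimension, we discard only countably many null sets.

*Step 1: Making $\mathcal Z_s$ central.* Choose a nonzero $\xi\in\mathcal N$ that minimizes $\operatorname{ess\,sup}_\theta\dim Q_\theta$. Let $s$ be the largest integer such that, on a set of positive measure, $Q_\theta\otimes\mathbb C$ has a composition factor of dimension $s$.

Let $\mathcal I\subseteq\mathcal R$ be the ideal of polynomials that vanish on all complex modules of dimension at most $s$. Any $f\in\mathcal I$ kills every simple submodule of $Q_\theta$. So $\xi f$ has a strictly smaller observable quotient wherever $Q_\theta\ne0$. Minimality gives $\xi f=0$. As $\mathcal I$ is an ideal, it acts as zero on $Q_\theta$ almost everywhere.

For $f\in\mathcal Z_s$, each commutator $fX_\ell-X_\ell f$ lies in $\mathcal I$. Thus $\mathcal Z_s$ acts on $Q_\theta$ by commuting module endomorphisms.

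*Step 2: Isolating simple summands.* Decompose $Q_\theta\otimes\mathbb C$ into joint generalized eigenspaces of $\mathcal Z_s$. These are submodules. By Lemma 3, an eigenspace with nonzero character has all its composition factors isomorphic to one simple module $L$ of dimension $s$. The eigenspace with zero character has only smaller factors.

Each such $L$ is a quotient of $M_\theta\otimes\mathbb C$. It is therefore a summand of $S\otimes\mathbb C$ for some simple quotient $S$ of $M_\theta$.

If $S\notin\mathcal E$, then $S$ is split, $L=S\otimes\mathbb C$, and the character is real. The eigenspace then comes from a real direct summand of $Q_\theta$ whose composition factors are all isomorphic to $S$. Since $S$ is not exceptional, this summand is a single copy of $S$.

Suppose that, almost everywhere, all modules $S$ arising in this way belong to $\mathcal E$. By (4), nonzero characters then occur only on a finite set, up to a null set. By the choice of $s$, that finite set contains an atom of $\mu$ with a nonzero character. Choose $f\in\mathcal Z_s$ on which this character is nonzero. Then $\xi f^n$ is a nonzero element of $\mathcal N$ with finite support. This contradicts controllability of finite subensembles.

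Let $\Omega$ be the set of characters of the split simple modules of dimension $s$ outside $\mathcal E$. Give it the topology of pointwise convergence, which is separable and metrizable. We have shown that, on a set of positive measure, $Q_\theta$ has a simple summand with character in $\Omega$. By the Lindelöf property, there is $\chi_*=\chi_{S_*}\in\Omega$ such that
$$\mu\{\theta:Q_\theta\text{ has a simple summand with character in }O\}>0\tag{5}$$
for every basic neighborhood $O$ of $\chi_*$ in $\Omega$.

Take $f$ from item 2 of Lemma 3 for $S_*$, and replace $\xi$ by $\xi f^n$. Now $Q_\theta$ is almost everywhere a direct sum of pairwise nonisomorphic simple modules with characters in $\Omega$. Property (5) persists, since $\chi(f)\ne0$ for $\chi$ near $\chi_*$.

*Step 3: Keeping one summand.* We claim that $\chi_*$ has a neighborhood $O$ in $\Omega$ such that no $M_\theta$ has two nonisomorphic simple quotients with characters in $O$.

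Otherwise, there are surjections $M_{\theta_j}\to S_j\oplus S'_j$ with $\chi_{S_j},\chi_{S'_j}\to\chi_*$. Let $U'_j\subset U_j$ be the kernels of the maps onto $S_j\oplus S'_j$ and onto $S_j$. By compactness of $\Theta$ and of the Grassmannians, we may assume that $\theta_j\to\theta$, $U_j\to U$, and $U'_j\to U'$.

Then $U'\subset U$ are submodules of $M_\theta$. Both $M_\theta/U$ and $U/U'$ have dimension $s$ and character $\chi_*$, so both are isomorphic to $S_*$. This makes $S_*$ exceptional, a contradiction. The claim follows.

Next we show that smooth cutoffs preserve $\mathcal N$. Each $f\in\mathcal Z_s$ is diagonalizable on $Q_\theta$. Its distinct eigenvalues $t_1,\dots,t_e$, where $e\le n$, lie in a compact real interval $I$ independent of $\theta$. For $\phi\in C^n(I)$, Newton's interpolation formula gives
$$\xi(\theta)\,\phi(f|_{Q_\theta})=\sum_{j=1}^e\phi[t_1,\dots,t_j]\;\xi(\theta)\prod_{i<j}\big(f(A(\theta))-t_i\big).$$
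The divided differences are bounded by $\|\phi\|_{C^n(I)}$. Hence the left side has $L^\infty$ norm at most a constant times $\|\phi\|_{C^n(I)}$. It belongs to $\mathcal N$ when $\phi$ is a polynomial, and therefore for every $\phi\in C^n(I)$. This operation deletes exactly the summands whose characters satisfy $\phi(\chi(f))=0$.

We may take $O=\{\chi:|\chi(f_i)-\chi_*(f_i)|<\epsilon,\ 1\le i\le p\}$, with $f_i\in\mathcal Z_s$. Apply the operation successively to $f_1,\dots,f_p$. For $f_i$, use a smooth function that is nonzero exactly within distance less than $\epsilon$ of $\chi_*(f_i)$. By (5), the resulting $\xi\in\mathcal N$ is nonzero. By the claim, its observable quotient is almost everywhere either zero or one split simple module.

*Step 4: Passing to a fiber.* Let $\Theta'$ be the Borel set of positive measure on which this quotient is split simple, and let $\chi_\theta$ be its character. For $f\in\mathcal Z_s$, we have $\xi f=\chi_\theta(f)\xi$ on $\Theta'$.

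Evaluating $\chi_\theta$ on a countable basis of $\mathcal Z_s$ defines a Borel map $\tau$ from $\Theta'$ into a compact product of intervals. For each $y\in W$ and each polynomial $P$ in the coordinates,
$$\int_{\Theta'}P(\tau(\theta))\,\xi(\theta)y(\theta)\,d\mu=0.$$
By the Stone–Weierstrass theorem, the push-forward of the signed measure $\xi y\,\mu$ under $\tau$ is zero.

Disintegrate $\mu|_{\Theta'}$ into probability measures $\mu_z$ carried by the fibers $\tau^{-1}(z)$. Since $W$ has countable dimension, for almost every $z$ we have $\int\xi y\,d\mu_z=0$ for all $y\in W$. Every fiber is finite, by Lemma 3 and (4), and $\xi$ does not vanish on $\Theta'$. So some finite subensemble is uncontrollable. This contradiction proves Theorem 6. ∎

## 5 Proofs of Theorems 1, 3, and 5

### 5.1 Systems with a prescribed quotient

For a simple module $S$, let $\mathcal X_S$ be the set of $A\in\mathbb S_A^k$ such that $S$ is a quotient of $M_A$. The next lemma explains the role of $h$.

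**Lemma 4.** *For every simple $S$, we have $\operatorname{codim}\mathcal X_S\ge h+1$. Moreover, $\operatorname{codim}\mathcal X_{\mathbf 0}=\max(h+1,0)$.*

*Proof.* Put $\mathbf A=[A_1\ \cdots\ A_k]$. The rows indexed by $V'$ have $\star$-entries in exactly $k|N^\alpha_{\rm in}(V')|$ columns of $\mathbf A$.

Suppose that $\mathcal X_S$ has codimension $e\le h$. Then some projection that forgets $e$ coordinates maps $\mathcal X_S$ onto a set with nonempty interior. Delete the at most $e$ columns of $\mathbf A$ that contain those coordinates. By Hall's theorem, the remaining columns include a set $C$ of $n$ columns with $\det\mathbf A_C\not\equiv0$.

Let $s=\dim S$, and let $S_\ell$ be the operators of $S$. A homomorphism $\pi\in\mathbb R^{s\times n}$ satisfies
$$\pi A_\ell e_j-S_\ell\pi e_j=0\qquad\text{for }(\ell,j)\in C.$$
This is a square linear system in $\pi$. Its determinant is a polynomial in the retained coordinates, with highest homogeneous part $\pm(\det\mathbf A_C)^s$. It is thus a nonzero polynomial that vanishes on the projection of $\mathcal X_S$, a contradiction.

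The set $\mathcal X_{\mathbf 0}$ consists of those $A$ for which the rows of $\mathbf A$ are dependent. If $h<0$, it is all of $\mathbb S_A^k$.

Let $h\ge0$, and choose an inclusion-minimal set $V'$ attaining $h$. Fix $i\in V'$ and $h+1$ columns in which row $i$ has $\star$-entries. Exactly $|V'|-1$ other columns have $\star$-entries in the rows $V'$. By minimality and Hall's theorem, these columns and the rows $V'\setminus\{i\}$ form a generically invertible matrix.

Where that matrix is invertible, a unique combination of the rows $V'\setminus\{i\}$ agrees with row $i$ in those $|V'|-1$ columns. Set the $h+1$ chosen entries of row $i$ equal to the corresponding entries of this combination. This defines a submanifold of codimension $h+1$ contained in $\mathcal X_{\mathbf 0}$. ∎

### 5.2 Proof of necessity

We use two facts from dimension theory [16]. A compact metric space that is a countable union of closed sets of dimension at most $e$ has dimension at most $e$. A compact metric space of dimension at least $e$ admits a continuous map to $\mathbb R^e$ with a *stable zero*, meaning that every sufficiently close continuous map has a zero.

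**Lemma 5.** *Let $\Theta$ be infinite of dimension $d$, and let $\mathcal X\subseteq\mathbb S^k$ be semialgebraic of codimension $e\le d$. For every $q$, there is a nonempty open set of ensembles with at least $q$ members in $\mathcal X$.*

*Proof.* There are disjoint compact sets $\Theta_1,\dots,\Theta_q\subseteq\Theta$ of dimension $d$. For $d=0$, take points. For $d\ge1$, infinitely many points have all their closed neighborhoods of dimension $d$. Otherwise $\Theta$ would be a countable union of closed sets of dimension at most $d-1$. Take disjoint closed neighborhoods of $q$ such points.

Near a smooth point of a top-dimensional stratum of $\mathcal X$, choose coordinates $(x',x'')$, with $x'\in\mathbb R^e$, such that $\{x'=0\}\subseteq\mathcal X$. Choose maps $\psi_p:\Theta_p\to\mathbb R^e$ with stable zeros, scaled to fit inside the chart. Define an ensemble by $(\psi_p,0)$ on $\Theta_p$, and extend it to $\Theta$ by Tietze's theorem. Every nearby ensemble meets $\mathcal X$ on each $\Theta_p$. ∎

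If $c\le d$, apply Lemma 5 to $\mathcal U$ with $q=1$. If $h<d$, then Lemma 4 lets us apply it to $\mathcal X_{\mathbf 0}$ with $q=km+1$, and Lemma 2 gives an uncontrollable finite subensemble. This proves item 1 of Theorem 3. Since $c>0$ implies accessibility, it also proves necessity in Theorem 1.

### 5.3 The codimension of the degenerate systems

We show that $\operatorname{codim}\mathcal D\ge d$ under each of our sufficient conditions, starting with case (a). Let $\rho$ be the largest number of state nodes that can be covered by node-disjoint cycles. Eigenvalues are counted with multiplicity.

**Lemma 6.** *Let $A\in\mathbb S_A^k$, and suppose that $A_1$ has $\rho$ nonzero eigenvalues. Then $A_1$ has a nonzero eigenvalue on every simple quotient $S\not\cong\mathbf 0$ of $M_A$.*

*Proof.* We first show that any product $Z_1\cdots Z_b$ of matrices in $\mathbb S_A$, with $b\ge1$, has at most $\rho$ nonzero eigenvalues. If it has exactly $r$, then some principal minor of order $r$ is nonzero. The Cauchy–Binet formula gives $r$-element sets $I_0,\dots,I_b=I_0$ with $\det Z_t[I_{t-1},I_t]\ne0$ for all $t$. So each $I_t$ is matched onto $I_{t-1}$ by edges of the digraph.

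The average of these $b$ matchings is a circulation with total edge flow $r$, in which every node carries at most one unit. By integrality of network flows, there is an integral circulation with the same node capacities and total flow at least $r$. It is a union of node-disjoint cycles, so $r\le\rho$.

Now write $S=M_A/U$, and suppose that $A_1$ is nilpotent on $S$. The image of $\mathcal R$ in $\operatorname{End}_{\mathbb R}(S)$ is a simple algebra. The nonempty words span a nonzero ideal in it, which must contain the identity. Hence some product $A_{\ell_1}\cdots A_{\ell_b}$, with $b\ge1$, has nonzero trace on $S$. Consider
$$P(t)=\prod_{i=1}^b\big((1-t)A_1+tA_{\ell_i}\big).$$
The $\rho$th elementary symmetric function of the eigenvalues of $P(t)|_U$ is nonzero at $t=0$. The trace of $P(t)$ on $S$ is nonzero at $t=1$. Both are polynomials in $t$, so both are nonzero for some $t$. Then $P(t)$ has at least $\rho+1$ nonzero eigenvalues, a contradiction. ∎

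**Lemma 7.** *If $\mathbb S$ is accessible, $h\ge d$, and $k>d$, then $c>d$ and $\operatorname{codim}\mathcal D\ge d$.*

*Proof.* Call a pair $(Z,Y)\in\mathbb S$ *regular* if $Z$ has $\rho$ nonzero eigenvalues, all simple, and no left eigenvector for one of them annihilates $Y$. Irregular pairs have positive codimension. This is classical (see [17]), and we recall why.

The characteristic polynomial of $Z$ is $z^{n-\rho}p(z)$, with $p$ monic of degree $\rho$. Suitable weights on a largest family of disjoint cycles make both $p(0)$ and the discriminant of $p$ nonzero. So the first requirement holds generically.

Next, suppose over $\mathbb C$ that $\xi Z=\lambda\xi$ and $\xi Y=0$, where $\lambda\ne0$ and $\xi\ne0$ has support $V'$. Then $V'\subseteq N_{\rm in}(V')$, and accessibility makes this inclusion strict. The pair $(\xi,\lambda)$, with $\xi$ taken up to scale, has $|V'|$ parameters. It imposes $|N_{\rm in}(V')|>|V'|$ independent affine conditions on $(Z,Y)$, one for each column. So these pairs $(Z,Y)$ lie in a proper algebraic set.

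Consequently, the systems with no regular subsystem have codimension at least $k>d$. By Lemma 4, $\mathcal X_{\mathbf 0}$ also has codimension greater than $d$. Take $(A,B)$ outside both sets, and say that $(A_1,B_1)$ is regular.

By Lemma 6, $A_1$ has a nonzero eigenvalue $\lambda$ on each simple quotient $\pi:M_A\to S$. Regularity gives $\pi B_1\ne0$. By Lemma 2, the system is controllable, which proves $c>d$. Since $\lambda$ is simple, $S$ occurs only once as a composition factor. So $S$ is exceptional only if it is not split.

In that case, the eigenspaces of an endomorphism $J$ with $J^2=-I$ give $S\otimes\mathbb C=L\oplus\overline L$. We may assume that $\lambda$ occurs on $L$. Then $\bar\lambda$ occurs on $\overline L$ and, being simple, does not occur on $L$.

Let $\xi$ and $v$ be left and right eigenvectors of $A_1$ for $\lambda$. The functional $\xi$ factors through $L$, while $\bar v$ maps to zero in $L$. Therefore
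$$\xi A_\ell\bar v=0\qquad(2\le\ell\le k).\tag{6}$$
Since $\xi A_1v=\lambda\xi v\ne0$, some $\star$-entry $(i,j)$ has $\xi_iv_j\ne0$. Thus $Z\mapsto\xi Z\bar v$ is not identically zero on $\mathbb S_A$. For fixed $A_1$ there are finitely many choices of $\lambda$, and (6) confines each other $A_\ell$ to a proper subspace. These systems have codimension at least $k-1\ge d$. ∎

**Lemma 8.** *Suppose that (3) holds, together with (b) or (c). Then $\operatorname{codim}\mathcal D\ge d$.*

*Proof.* Let $\mathbb K$ denote either $\mathbb C$ or $\mathbb R[\varepsilon]/(\varepsilon^2)$. A degenerate system has a nonzero quotient that is a free $\mathbb K$-module on which every $A_\ell$ acts $\mathbb K$-linearly. For a nonsplit simple quotient, let the imaginary unit act as $J$. For a quotient $Q$ with two factors $S$, let $\varepsilon$ act as the composite $Q\to S\hookrightarrow Q$.

So there is a real-linear surjection $\pi:\mathbb R^n\to\mathbb K^s$, with $1\le s\le n/2$, such that every $A_\ell$ lies in
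$$\mathbb S_\pi:=\{Z\in\mathbb S_A:\pi Z=\Lambda\pi\text{ for some }\Lambda\in\mathbb K^{s\times s}\}.$$
Let $\gamma(\pi)$ be the codimension of $\mathbb S_\pi$ in $\mathbb S_A$. The group $GL_s(\mathbb K)$ acts freely on the maps $\pi$ and preserves $\mathbb S_\pi$. Modulo this action, the maps $\pi$ have $2s(n-s)$ real parameters. A family with $e$ such parameters and with $\gamma\ge g$ accounts for a set of systems of codimension at least $kg-e$. We bound this quantity in each case.

*Case (c).* Here $\gamma=2s(n-s)$. The codimension is at least
$$2(k-1)s(n-s)\ge(k-1)n=h\ge d.$$

*Case (b).* We have $k\delta>h\ge d$. If $\delta=1$, then Lemma 7 applies. So assume $\delta\ge2$.

First let $s\ge2$. Since $\pi$ is onto, some $s$ columns of $\pi$, indexed by a set $I$, form an invertible matrix over $\mathbb K$. Normalize this matrix to the identity. If $Z\in\mathbb S_\pi$ is supported on the rows $I$, then $\Lambda\pi=\pi Z$ is the real matrix formed by those rows. Hence the $\mathbb K$-submodule $\Lambda\mathbb K^s$ lies in $\mathbb R^s$, which forces $\Lambda=0$ and $Z=0$. It follows that $\gamma\ge s\delta$. The codimension is at least
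$$s(k\delta-2n)\ge2(k\delta-2n)\ge k\delta>d.$$

Now let $s=1$, and write $\pi=(\xi_1,\dots,\xi_n)$. Let $r_j$ be the dimension of the real span of those $\xi_i$ for which $(i,j)$ is a $\star$-entry of $\mathbb S_A$. Let $\eta\le2$ be the real dimension of $\{\Lambda\in\mathbb K:\Lambda\pi\in\pi\mathbb S_A\}$. Then
$$\gamma=\sum_jr_j-\eta.$$
Two of the $\xi_i$ are independent over $\mathbb R$, so $\sum_jr_j\ge2\delta$. If $\eta\le1$, the codimension is at least $k(2\delta-1)-2n\ge k\delta>d$.

It remains to treat $\eta=2$. Let $V'$ be the support of $\pi$, and let $V_0\ne\varnothing$ index the invertible coordinates. With these sets fixed, $\pi$ has at most $|V'|+|V_0|-2$ parameters. Also, $\eta=2$ implies $r_j=2$ for every $j\in V_0$.

If $|V_0|\ge2$, then $\sum_jr_j\ge|N^\alpha_{\rm in}(V')|+|V_0|$. The codimension is at least
$$k|N^\alpha_{\rm in}(V')|-|V'|+(k-1)(|V_0|-2)\ge h.$$

If $V_0=\{i\}$, then $V_1=V'\setminus\{i\}$ is nonempty, and each coordinate indexed by $V_1$ is independent of $\xi_i$. So $\sum_jr_j\ge\delta+|N^\alpha_{\rm in}(V_1)|$. The codimension is at least $k|N^\alpha_{\rm in}(V_1)|-|V_1|\ge h$. ∎

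### 5.4 Proof of sufficiency

By Lemmas 7 and 8, each of the sufficient conditions in Theorems 1, 3, and 5 implies
$$c>d,\qquad h\ge d,\qquad\operatorname{codim}\mathcal D\ge d.\tag{7}$$

**Proposition 8.** *Assume (7). Let $K\subseteq\mathbb R^N$ be semialgebraic of dimension at most $d$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb S^k$ of degree at most $r$, where $r\ge d+1$. Outside a proper algebraic subset of $\mathcal P$, every map is uniformly controllable over every compact subset of $K$.*

*Proof.* For $q\le d+2$, evaluation at $q$ distinct points maps $\mathcal P$ onto $(\mathbb S^k)^q$. Let $\mathcal Y\subseteq(\mathbb S^k)^q$ be semialgebraic of codimension $e$. Consider the set of $(P,\theta_1,\dots,\theta_q)$ such that the $\theta_p\in K$ are distinct and $(P(\theta_p))_p\in\mathcal Y$. Its dimension is at most $\dim\mathcal P+qd-e$. Hence, outside a proper algebraic subset of $\mathcal P$, there are no such tuples of points if $e>qd$, and finitely many if $e=qd$.

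In particular, a generic $P$ has finitely many degenerate members over $K$. We claim that it also avoids the following four configurations.

*(i) An uncontrollable member.* This has codimension $c>d$.

*(ii) A set of $d+2$ members with a common simple quotient.* The first member has finitely many simple quotients up to isomorphism. By Lemma 4, each further member contributes codimension at least $d+1$. The total is at least $(d+1)^2>(d+2)d$.

*(iii) Two members with a common simple quotient, the first of them degenerate.* The codimension is at least $d+(d+1)>2d$.

*(iv) A set of $q$ nondegenerate members, where $2\le q\le d+1$, satisfying (1) with every $\pi_p\ne0$.* For a surjection $\pi$ onto a simple module, let $\kappa(\pi)$ be the rank of the linear map $B\mapsto\pi B:=(\pi B_\ell)_\ell$ on $\mathbb S_B^k$. Let $\mathcal A_\kappa$ be the set of $A$ that admit such a surjection with $\kappa(\pi)=\kappa$. Over each point of $\mathcal A_\kappa$, the fiber of $\mathcal U$ contains a subspace of codimension $\kappa$. Therefore
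$$\operatorname{codim}\mathcal A_\kappa+\kappa\ge c\ge d+1.\tag{8}$$

We count the configurations with $\kappa(\pi_1)=\kappa$. First choose $A^1\in\mathcal A_\kappa$, which leaves finitely many choices of $S$. Then choose $A^2,\dots,A^q\in\mathcal X_S$. By nondegeneracy, each $\pi_p$ is now determined up to a scalar. Choose $B^2,\dots,B^q$ freely.

Equation (1) places $\pi_1B^1$ in the span of $q-1$ given vectors. This restricts $B^1$ to a subspace of codimension at least $\kappa-(q-1)$. By Lemma 4 and (8), the total codimension is at least
$$\operatorname{codim}\mathcal A_\kappa+(q-1)(d+1)+\kappa-(q-1)\ge qd+1.$$
This proves the claim.

Suppose that a generic $P$ had an uncontrollable finite subensemble over $K$. Take a relation (1) and discard the members with $\pi_p=0$. By (i) and (ii), between $2$ and $d+1$ members remain. By (iii), none of them is degenerate. This contradicts (iv).

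All finite subensembles over $K$ are thus controllable, and only finitely many members are degenerate. Theorem 6 applies on every compact subset of $K$. ∎

Taking $K=\mathbb R^d$ proves Theorem 5. It remains to pass to a general space $\Theta$ of dimension $d$.

For $g\in C(\Theta,\mathbb R^n)$ and $\epsilon>0$, let $\mathcal O(g,\epsilon)$ be the set of ensembles with $\operatorname{dist}(g,W)<\epsilon$. This set is open, since a fixed polynomial expression in $(A,B)$ depends continuously on the ensemble. By Lemma 1 and separability, the uniformly controllable ensembles form a countable intersection of such sets. By Baire's theorem, it suffices to show that each $\mathcal O(g,\epsilon)$ is dense.

Fix an ensemble $P$ and $0<\eta<\epsilon$. Choose a finite open cover of $\Theta$, of multiplicity at most $d+1$, on whose sets both $P$ and $g$ oscillate by less than $\eta$. A partition of unity gives a continuous map $\varphi:\Theta\to K$ into the nerve, a compact polyhedron of dimension at most $d$. Interpolating sample values linearly gives maps $P_1$ and $g_1$ on $K$ with
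$$\|P_1\circ\varphi-P\|_\infty\le\eta,\qquad\|g_1\circ\varphi-g\|_\infty\le\eta.$$

By the Weierstrass theorem and Proposition 8, there is a uniformly controllable polynomial ensemble $P_2$ over $K$ within $\eta$ of $P_1$. Its space $W$ approximates $g_1$ arbitrarily well. Hence $P_2\circ\varphi$ lies in $\mathcal O(g,\epsilon)$, and it is within $2\eta$ of $P$. This completes the proofs of Theorems 1 and 3. ∎

## 6 Conclusions and Outlooks

Over a parameter space of positive dimension, uniform controllability is never generic with one subsystem, but it can be generic with two. For $k>d$, the deciding condition is accessibility together with a slack of $d$ in the inequality of [1]. For unconstrained matrices, the largest admissible dimension is exactly $(k-1)n$.

We have not proved that (3) is sufficient when $\mathbb S_A$ has zero entries and $k\le d<k\delta<4n$. By Proposition 8, it would be enough to prove $\operatorname{codim}\mathcal D\ge h$ in that range. We also have no graphical formula for $c$ in general. Finally, our results count subsystems and give no bound on the number of switches needed for a given accuracy.

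## References

1. H. Yin, Y. Li, O. Du, B. Sinopoli, and X. Chen. Switched linear ensemble systems and structural controllability. arXiv:2512.06561.
2. C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control* 19 (1974).
3. X. Chen. Sparse linear ensemble systems and structural controllability. arXiv:2004.02783.
4. X. Chen. Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces. arXiv:2003.04529.
5. G. Dirr and M. Schönlein. Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems. arXiv:1810.09117.
6. J.-S. Li, W. Zhang, and L. Tie. On separating points for ensemble controllability. arXiv:1908.05323.
7. W. Miao, G. Cheng, and J.-S. Li. On uniform ensemble controllability of diagonalizable linear ensemble systems. arXiv:2112.14301.
8. A. Agrachev, Y. Baryshnikov, and A. Sarychev. Ensemble controllability by Lie algebraic methods. *ESAIM Control Optim. Calc. Var.* 22 (2016).
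9. H. Thiel. The generator rank of subhomogeneous C\*-algebras. arXiv:2006.03624.
10. X. Liu, H. Lin, and B. M. Chen. Structural controllability of switched linear systems. *Automatica* 49 (2013).
11. Z. Sun, S. S. Ge, and T. H. Lee. Controllability and reachability criteria for switched linear systems. *Automatica* 38 (2002).
12. L. de Branges. The Stone–Weierstrass theorem. *Proc. Amer. Math. Soc.* 10 (1959).
13. E. Formanek. Central polynomials for matrix rings. *J. Algebra* 23 (1972).
14. L. H. Rowen. *Polynomial Identities in Ring Theory*. Academic Press, 1980.
15. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
16. W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
17. K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
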